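# Fading memory is exponential or slow: a sharp dichotomy for smooth stabilizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incrementally input-to-state stable (δISS) systems with bounded inputs have fading memory (FM), but this does not say how fast they forget. This paper shows that a whole range of forgetting rates is impossible. We consider finite-dimensional, time-invariant models of class $C^3$ that have an equilibrium, are δISS for inputs in a neighborhood of a compact set, and have uniformly stabilizable linearizations along their steady states. Every such model is of one of two kinds. Either it has a linear gain and an exponential memory kernel, or it is critical. In the critical case, a small input mismatch $r$ can move the state by $cr^{1/3}$, and the squared worst-case effect of a past mismatch has an integral over $[0,T]$ that grows at least like $\log T$. The filter $\dot x=-x^3+u$ attains both bounds. Thus a square-integrable memory, or a gain better than a cube root, forces exponential incremental stability in any dimension. Under exponential detectability, the same holds for input-output FM. As an application, the dichotomy is obtained for incrementally input-to-output stable conductance-based membrane models.

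**Index Terms**—Fading Memory, Incremental Input-to-State Stability, Contraction, Critical Exponents

## I. Introduction

### A. Fading memory and its time scale

A system has fading memory (FM), in the sense of Boyd and Chua [2], when its present output depends little on the remote past of its input. Bainier, Chaillet, Sepulchre and Franci [1] gave this property a state-space form, built on a transient bound $\beta$, a gain $\gamma$ and a memory kernel $w$. They proved that incremental input-to-state stability (δISS) implies FM semi-globally for bounded inputs, and they proposed FM as the nonlinear counterpart of stable convolution. Their construction of the kernel is conservative, and it leaves open which kernels and gains a state-space model can actually have.

For finite-dimensional linear systems, a memory that fades does so exponentially. This is false for nonlinear systems, and one might expect every slower rate to occur. We show that it does not.

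Let $\mu(r,t)$ be the largest state mismatch that remains $t$ time units after the end of an input mismatch of size $r$. Suppose that the model is $C^3$, has an equilibrium, is δISS on a neighborhood of its input set, and has uniformly stabilizable linearizations. We prove that, for small $r$, either
$$\mu(r,t)\le C\,r\,e^{-\lambda t},$$
or
$$\mu(r,0)\ge c\,r^{1/3}\qquad\text{and}\qquad \liminf_{T\to\infty}\frac1{\log T}\int_0^T\mu(r,t)^2\,dt\ge c>0 .$$
In the first case the model is exponentially incrementally stable. No model in this class has a worst-case memory that decays like $e^{-\sqrt t}$, or like $t^{-b}$ with $b>1/2$. None has a worst-case gain of order $\sqrt r$. The exponents $1/3$ and $1/2$ cannot be improved.

### B. Context of the study

Contraction [4] is the usual way to establish δISS [3]. Converse results generally start from a linear or exponential estimate. Exponential incremental stability yields a contraction metric [5], and a finite linear incremental gain is tied to exponential stability of the linearizations [7]. For autonomous systems, [6] locates at equilibria the obstruction to passing from asymptotic to exponential incremental stability.

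For linear evolutions, Datko's theorem turns integrability of the transients into exponential decay [8]. For state-affine and switched linear models, uniform forgetting was recently shown to be equivalent to stability of minimal realizations [9]. In learning theory, exponential memory has been identified as a necessary condition for stable approximation by recurrent networks [10].

The closest results we know come from shadowing theory. Lipschitz shadowing implies structural stability [11]. Tikhomirov [12] extended this to Hölder shadowing with exponent above $1/2$, and gave an example showing that the exponent $1/3$ does not suffice. The exponent $1/2$ is the one suggested by a quadratic linearization error. In the δISS setting, the present paper reaches $1/3$. A cube-root response is familiar at a Hopf bifurcation, where it is used to explain compression in hearing [13]. Here it appears as a lower bound for every non-exponential system in the class, with no normal form assumed.

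The proof borrows several ideas. Closing an orbit to control matrix products is the method of Kalinin [14], and we select the closing times as in Pliss's lemma [18]. The passage from bounded products to an invariant splitting follows Morris [15] and Bochi and Garibaldi [16], and we use the criterion of Bochi and Gourmelon [17] for it. Volumes are measured with compound matrices [19]. Comparing two opposite variations of an extremal trajectory is a standard device in optimal control.

### C. Contributions

Section III defines the memory profile $\mu$ and treats the exponential case.

Section IV proves a structural property of δISS systems with stabilizable linearizations: if $(k+1)$-dimensional volumes contract exponentially, then the expansion of $k$-dimensional volumes is bounded for all time (Theorem 1).

Section V deduces the dichotomy (Theorem 2), which is the main result. Its input-output version (Theorem 3) is a nonlinear counterpart of the fact that a stabilizable, detectable and externally stable linear system is exponentially stable.

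Section VI applies it to conductance-based models, and Section VII lists what remains open. The appendix shows that neither stabilizability nor the third derivative can be dropped.

## II. Notations

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Norms are Euclidean or induced, and inputs are measurable. The closed $\delta$-neighborhood of a set $U$ is $U_\delta$. For two trajectories, $\Delta x=x_a-x_b$, and likewise for $u$ and $y$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time horizons.

For an $n\times n$ matrix $M$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, the exterior power $\wedge^kM$ is multiplicative in $M$, and $\|\wedge^kM\|=\sigma_1\cdots\sigma_k$. With $\|\wedge^0M\|=1$ and $\wedge^{n+1}M=0$,
$$\|\wedge^2(\wedge^kM)\|=\|\wedge^{k-1}M\|\,\|\wedge^{k+1}M\|.\tag{1}$$

## III. The memory profile of a state-space model

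### A. Motivating example: a cubic low-pass filter

Consider $\dot x=-x^3+u$. Since $x_a^2+x_ax_b+x_b^2\ge(\Delta x)^2/4$, we have $\frac{d}{dt}|\Delta x|\le-|\Delta x|^3/4+|\Delta u|$. The right side is at most $-|\Delta x|^3/8$ whenever $|\Delta x|\ge2|\Delta u|^{1/3}$. Hence
$$|\Delta x(t)|\le\max\Big\{\big(|\Delta x(0)|^{-2}+t/4\big)^{-1/2},\ 2\operatorname*{ess\,sup}_{s\in[0,t]}|\Delta u(s)|^{1/3}\Big\}.\tag{2}$$
The filter is δISS, but not exponentially so, because its linearization at the origin is neutral.

At a scalar equilibrium it is clear why nothing faster can happen: a quadratic term would make one side unstable. In general, the neutral behavior may occur only along an aperiodic forced trajectory, in several directions at once, and with no center manifold available in advance. Sections IV and V deal with these difficulties.

### B. Definitions

Consider
$$\dot x=f(x,u),\qquad y=g(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^{n_u}.\tag{3}$$
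Throughout, $f$ is $C^3$, $g$ is $C^1$, $U\subset\mathbb R^{n_u}$ is compact, and $f(x^*,u^*)=0$ for some $x^*$ and some $u^*\in U$.

**Definition 1 (FM [1]).** A memory kernel is a continuous nonincreasing function $w:[0,\infty)\to[0,1]$ that tends to zero. System (3) has FM on $\mathcal X_0$, for a given set of input values, if its solutions from $\mathcal X_0$ exist for all $t\ge0$ and any two of them satisfy, for almost all $t$,
$$\|\Delta y(t)\|\le\beta(\|\Delta x(0)\|,t)+\gamma\Big(\operatorname*{ess\,sup}_{s\in[0,t]}w(t-s)\|\Delta u(s)\|\Big),\tag{4}$$
where $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $w$ is a memory kernel. The FM is *exponential* if one can take $\beta(r,t)=Cre^{-\lambda t}$, $\gamma(r)=Cr$ and $w(t)=e^{-\lambda t}$, with $\lambda>0$.

With $w\equiv1$, inequality (4) defines incremental input-to-output stability (δIOS). For $y=x$, the two notions are input-to-state FM and δISS. A property is *semi-global* if it holds on every compact $\mathcal X_0$.

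**Assumption 1.** For some $\delta_0>0$, the system is semi-globally δISS for inputs in $U_{\delta_0}$.

Semi-global input-to-state FM on $U_{\delta_0}$ implies this assumption, since $w\le1$.

Under Assumption 1, the solutions issued from $x^*$ stay in a fixed ball. Let $(\beta_0,\gamma_0)$ be a δISS pair on the $1$-neighborhood of that ball. For $u:\mathbb R\to U_{\delta_0}$, the solutions started from $x^*$ at time $-T$ converge as $T\to\infty$. Their limit $x_u$ is the only solution bounded on $\mathbb R$, and we call it the *steady state*. It depends causally on $u$, and
$$\|x_{u_a}-x_{u_b}\|_\infty\le\gamma_0(\|\Delta u\|_\infty).\tag{5}$$

**Definition 2 (Memory profile).** For $0<r\le\delta_0$ and $t\ge0$,
$$\mu(r,t)\triangleq\sup\|x_{u_a}(t)-x_{u_b}(t)\|,$$
where the supremum is over $u_a:\mathbb R\to U$ and $u_b$ such that $\|\Delta u\|_\infty\le r$ and $\Delta u=0$ on $[0,\infty)$.

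The profile is nonincreasing in $t$. By causality and time invariance, $\mu(r,0)$ is the worst-case effect of any input mismatch of size $r$. Unlike $(\beta,\gamma,w)$, the profile is determined by the system and by $U$.

Write $A_u(t)=\partial_xf(x_u(t),u(t))$ and $B_u(t)=\partial_uf(x_u(t),u(t))$. Let $\Phi_u(t,s)$ be the transition matrix of $A_u$.

**Assumption 2 (Uniform stabilizability).** There are $C_0,\lambda_0>0$ such that every $u:\mathbb R\to U$ admits a measurable gain $K_u(t)$, with $\|K_u\|_\infty\le C_0$, for which the transition matrix of $A_u+B_uK_u$ satisfies
$$\|\Phi^K_u(t,s)\|\le C_0e^{-\lambda_0(t-s)},\qquad t\ge s.$$

*Remark 1:* This is the type of property that control contraction metrics certify [20]. It holds when $\partial_uf$ has rank $n$ everywhere, so in particular when the input includes an additive state disturbance. It holds for $\dot x=Ax+B(\varphi(x)+u)$ with $(A,B)$ stabilizable. It is also necessary for semi-global exponential input-to-state FM, which gives it with $K_u=0$. The feedback is used only in the proofs. All conclusions concern the open-loop system.

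### C. Elementary results on the linearizations

For $V\subseteq U_{\delta_0}$, define the growth rate of $k$-dimensional volumes by
$$\chi_k(V)\triangleq\lim_{t\to\infty}\frac1t\log\sup_{u:\mathbb R\to V}\|\wedge^k\Phi_u(t,0)\|.$$
The supremum is submultiplicative in $t$, so the limit exists and equals the infimum over $t>0$. We have $\chi_k\le k\chi_1$ and $\chi_{n+1}=-\infty$.

**Proposition 1 (δISS ⇒ no exponential divergence).** Under Assumption 1, $\chi_1(U_{\delta_0})\le0$.

*Proof:* Let $a(t)=\sup_u\|\Phi_u(t,0)\|$, a continuous function, and suppose that $\chi_1=6\nu>0$. Then $1\le a(t)\le Ce^{7\nu t}$. Since $a(t)e^{-4\nu t}\to\infty$, there are arbitrarily large $T$ with $a(t)\le a(T)e^{-4\nu(T-t)}$ on $[0,T]$.

Given a small $\theta>0$, choose $u$ and $\xi_0$ with $\|\xi_0\|=\theta/a(T)$ and $\|\Phi_u(T,0)\xi_0\|\ge\theta/2$. Let $x_u+\xi$ be the solution with input $u$ and $\xi(0)=\xi_0$, so that $\dot\xi=A_u\xi+O(\|\xi\|^2)$. As long as $\|\xi(s)\|\le2\theta e^{-4\nu(T-s)}$, variation of constants gives
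$$\|\xi(t)-\Phi_u(t,0)\xi_0\|\le C\theta^2\int_0^te^{7\nu(t-s)}e^{-8\nu(T-s)}ds\le C'\theta^2e^{-8\nu(T-t)}.$$
Fix $\theta$ with $C'\theta\le1/4$. The bound on $\xi$ then persists up to time $T$, and $\|\xi(T)\|\ge\theta/4$. For large $T$, this contradicts $\|\xi(T)\|\le\beta_0(\theta,T)$. ∎

In particular, the Floquet multipliers of every periodic steady state lie in the closed unit disk.

**Proposition 2 (Enlarging the input set).** Under Assumption 1, $\chi_k(U)<0$ implies $\chi_k(U_\delta)<0$ for small $\delta>0$. If Assumption 2 holds, it also holds on $U_{\delta_1}$, with other constants, for some $\delta_1\in(0,\delta_0)$.

*Proof:* Given $u$ with values in $U_\delta$, choose a measurable $\tilde u$ with values in $U$ and $\|u-\tilde u\|_\infty\le\delta$. By (5), the matrices $A_u-A_{\tilde u}$ and $B_u-B_{\tilde u}$ are $O(\delta+\gamma_0(\delta))$. The condition $\chi_k<0$ means that $\sup_u\|\wedge^k\Phi_u(t,0)\|<1$ for one value of $t$, so it survives this perturbation. By Grönwall's inequality, $K_{\tilde u}$ still stabilizes $(A_u,B_u)$, at rate $\lambda_0/2$, when $\delta$ is small. ∎

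**Proposition 3 ($\chi_1<0$ ⇒ exponential FM).** Under Assumption 1, if $\chi_1(U)<0$, then the system has semi-global exponential input-to-state FM for inputs in some $U_\delta$, $\delta>0$.

*Proof:* Choose $\delta$ and $\tau$ such that $\|\Phi_u(t+\tau,t)\|\le1/4$ for inputs in $U_\delta$. Let $\mathcal X$ be a closed ball containing all trajectories issued from a given compact $\mathcal X_0$.

Solutions issued from $\mathcal X$ approach steady states uniformly. After a fixed time, their linearizations over intervals of length $\tau$ therefore have norm at most $1/2$. So for some $T$, every time-$T$ flow has a Jacobian of norm at most $1/4$ on the convex set $\mathcal X$. With Grönwall's inequality, this gives
$$\|\Delta x(t+T)\|\le\tfrac14\|\Delta x(t)\|+C\operatorname*{ess\,sup}_{[t,t+T]}\|\Delta u\|.$$
Iterating, and using Grönwall's inequality on the remaining interval of length less than $T$, yields exponential FM with $\lambda=(\log2)/T$. ∎

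## IV. Connection to volume contraction

Proposition 1 still allows unbounded subexponential growth. This section rules it out for volumes of the right dimension. Assumptions 1 and 2 are in force.

### A. Closing a trajectory

Fix $\delta\in[0,\delta_1]$ and $k\in\{1,\dots,n\}$ with $\chi_{k+1}(U_\delta)<0$. By Proposition 1 and (1), $\wedge^k\Phi_u$ grows at most subexponentially, while $\wedge^2(\wedge^k\Phi_u)$ decays exponentially. Take $q=e^{\nu\tau}$, with $\nu>0$ small and then $\tau$ large. We obtain $q\ge2$ such that, on every interval of length $\tau$ and for every input in $U_\delta$,
$$\|\wedge^k\Phi_u\|\le q,\qquad\|\wedge^2(\wedge^k\Phi_u)\|\le q^{-3},\qquad\|\Phi_u^K\|\le q^{-7}.\tag{6}$$

Given such an input, a horizon $N$ and a nonzero $v_0\in\wedge^k\mathbb R^n$, set
$$\Psi(j,i)=\wedge^k\Phi_u(j\tau,i\tau),\qquad v_j=\Psi(j,0)v_0,\qquad\omega_j=\big(x_u(j\tau),\,v_j/\|v_j\|\big).$$
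Call $i\in\{0,\dots,N\}$ *good* if $\|v_j\|\ge q^{-(j-i)}\|v_i\|$ for all $j$ with $i\le j\le N$.

**Lemma 1 (Closing).** There are $\theta_0,C>0$, independent of $u$, $N$ and $v_0$, with the following property. Let $i<l$ be good, with $\|\omega_i-\omega_l\|\le\theta\le\theta_0$. Then there is an input of period $(l-i)\tau$, with values in $U_{\delta+C\theta}\subseteq U_{\delta_0}$, whose steady state has a monodromy matrix $M$ such that $\wedge^kM$ has spectral radius at least $\|v_l\|/(2\|v_i\|)$.

*Proof:* Shift time and normalize so that $i=0$ and $\|v_0\|=1$. Then $q^{-m}\le\|v_m\|\le q^m$ for $0\le m\le l$. Put $G=\|v_l\|$.

We first show that
$$\|\Psi(l,j)\|\le4q^{3j+2}G,\qquad0\le j\le l.\tag{7}$$
For a unit vector $e$ and $j\le m\le l$, write $\Psi(m,j)e=\alpha_mv_m+e_m$ with $e_m\perp v_m$. By (6),
$$\|e_m\|\,\|v_m\|=\|\Psi(m,j)e\wedge\Psi(m,j)v_j\|\le q^{-3(m-j)}\|v_j\|,$$
so $\|e_m\|\le q^{4j-2m}$. Moreover $|\alpha_j|\le q^j$, and
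$$|\alpha_{m+1}-\alpha_m|\le q\|e_m\|/\|v_{m+1}\|\le q^{4j-m+2}.$$
Hence $|\alpha_l|\le q^j+2q^{3j+2}$. Since $\|e_l\|/G\le q^{4j-l}\le q^{3j}$, inequality (7) follows.

Next, apply the input $u+K_u(t)(x-x_u(t))$. Let $H_j$ map the deviation $x-x_u$ at time $j\tau$ to the deviation at time $(j+1)\tau$. Then $H_j(0)=0$, and by (6), $H_j$ is $q^{-6}$-Lipschitz on a ball of fixed radius. For small $\theta$, the map
$$\xi\mapsto H_{l-1}\circ\dots\circ H_0(\xi)+x_u(l\tau)-x_u(0)$$
is a contraction of the ball of radius $2\theta$ into itself. Its fixed point gives a trajectory with $x(l\tau)=x(0)$. Repeating the corresponding input periodically makes this trajectory a periodic steady state.

On the $j$th interval, its state and input differ from $(x_u,u)$ by at most $C\theta q^{-6j}$. Let $\Psi'$ denote the $k$th exterior powers of its open-loop transition matrices. For small $\theta$,
$$\|\Psi'(j+1,j)-\Psi(j+1,j)\|\le C\theta q^{-6j},\qquad\|\Psi'(j,0)\|\le(2q)^j\le q^{2j}.$$
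We have the telescoping identity
$$\Psi'(l,0)-\Psi(l,0)=\sum_{j<l}\Psi(l,j+1)\big[\Psi'(j+1,j)-\Psi(j+1,j)\big]\Psi'(j,0).$$
By (7), its $j$th term has norm at most $C\theta Gq^{-j}$, so the sum has norm at most $C\theta G$.

Therefore $Z=\Psi'(l,0)/G$ satisfies $\|Z\|\le C$. Since $\|v_l/G-v_0\|\le\theta$, it also satisfies $\|Zv_0-v_0\|\le C\theta$. It follows that $|\det(Z-I)|\le C\theta$. For $\theta_0$ small enough, $Z$ has an eigenvalue within $1/2$ of $1$. ∎

### B. Bounded expansion of volumes

**Theorem 1 ($(k+1)$-volumes contract ⇒ $k$-volumes stay bounded).** Let Assumptions 1 and 2 hold, let $0\le\delta\le\delta_1$ and $1\le k\le n$, and suppose that $\chi_{k+1}(U_\delta)<0$. Then there is $C_1$ such that$$\|\wedge^k\Phi_u(t,s)\|\le C_1\qquad\text{for all }u:\mathbb R\to U_\delta\text{ and }t\ge s.$$

*Proof:* An index is good exactly when it minimizes $q^j\|v_j\|$ over itself and all later indices. In particular, $N$ is good. The first good index $i_0$ minimizes this quantity over $\{0,\dots,N\}$. The good index $i^+$ that follows a good index $i$ minimizes it over $\{i+1,\dots,N\}$. Hence
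$$\|v_{i_0}\|\le q^{-i_0}\|v_0\|,\qquad\|v_{i^+}\|\le q^{2-(i^+-i)}\|v_i\|\le q\|v_i\|.\tag{8}$$

All the points $\omega_j$ lie in a fixed compact set. Partition it into $N_0$ cells of diameter at most $\theta_0$. If $i<l$ are good and $\omega_i,\omega_l$ share a cell, Lemma 1 and Proposition 1 give $\|v_l\|\le2\|v_i\|$.

Start at $i_0$. Move to the last good index in the same cell, then to the next good index, and repeat until $N$ is reached. No cell is used twice, so $\|v_N\|\le(2q)^{N_0}\|v_0\|$. An additional interval of length less than $\tau$ contributes a bounded factor. ∎

*Remark 2:* The transition matrix itself may be unbounded. The cascade $\dot x_1=-x_1^3+x_2$, $\dot x_2=-x_2^3+u$ is δISS and stabilizable, and its linearization at the origin is a Jordan block. This is why we work with volumes.

## V. Exponential FM or critical FM

In Sections V-A and V-B, Assumptions 1 and 2 hold and $\chi_1(U)=0$. Let $k$ be the largest index with $\chi_k(U)=0$. By Proposition 2, we can fix $\delta\in(0,\delta_1]$ with $\chi_{k+1}(U_\delta)<0$, so Theorem 1 applies on $U_\delta$.

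### A. A model along a neutral trajectory

We use the following result. It is Theorem A of [17], applied to the shift on the closure of the translates of a sequence.

*Domination criterion [17].* Let $(A_j)_{j\in\mathbb Z}$ be bounded matrices with bounded inverses, let $A(j,i)=A_{j-1}\cdots A_i$, and let $k<n$. Suppose that $\sigma_{k+1}(A(j,i))/\sigma_k(A(j,i))\le Ce^{-c(j-i)}$ for all $j\ge i$. Then there are $j$-dependent linear changes of coordinates, bounded and with bounded inverses, after which $A_j=\operatorname{diag}(P_j,S_j)$, with $P_j$ of size $k$ and
$$\|S(j,i)\|\,\|P(j,i)^{-1}\|\le C'e^{-c'(j-i)}.$$

Let $\pi:\mathbb R^n\to\mathbb R^k$ select the first $k$ coordinates, and let $\iota=\pi^\top$. Given maps $F_j(\xi,\eta)$ defined on a ball, an *orbit* is a sequence $\zeta_j=(\xi_j,\eta_j)$, $0\le j<T$, in that ball, with $\xi_0=0$ and $\xi_{j+1}=F_j(\zeta_j)$.

**Proposition 4 (Neutral model).** There are an integer $p\ge1$ and maps $F_j$, $j\ge0$, from a fixed open ball about the origin of $\mathbb R^n\times\mathbb R^{pn}$ into $\mathbb R^n$, with the following properties. Each $F_j$ vanishes at the origin, and its first and second derivatives are bounded and Lipschitz, uniformly in $j$. Write $A_j=\partial_\xi F_j(0)$ and $B_j=\partial_\eta F_j(0)$.

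- (a) $A_j=\operatorname{diag}(P_j,S_j)$, the matrices $P_j^{-1}$ are bounded, $\|S_j\|\,\|P_j^{-1}\|\le1/4$, and $|\det P(j,i)|\ge c$ for $j\ge i$.
- (b) There are bounded matrices $K_j,R_j$ with $\|A_j+B_jK_j\|\le1/4$ and $\pi B_jR_j=P_j$.
- (c) Along every orbit, $\big\|\wedge^k\big(\partial_\xi F_{T-1}(\zeta_{T-1})\cdots\partial_\xi F_1(\zeta_1)\big)\big\|\le C$.
- (d) For small $s$, every orbit with $\max_j\|\eta_j\|\le s$ satisfies $\|\xi_T\|\le C\mu(Cs,0)$. If also $\eta_j=0$ for $j\ge1$, then $\|\xi_T\|\le C\mu(Cs,(T-1)p)$.

When $k=n$, the block $S_j$ is absent.

*Proof:* The rate $\chi_k(U)=0$ is an infimum over time. So for each integer $N$ there is $u_N:\mathbb R\to U$ with $\|\wedge^k\Phi_{u_N}(N,-N)\|\ge1/2$. Factoring this matrix and using Theorem 1 on the outer factors gives
$$\|\wedge^k\Phi_{u_N}(j,i)\|\ge1/(2C_1^2),\qquad-N\le i\le j\le N.\tag{9}$$

For small $\xi,\eta\in\mathbb R^n$, start at $x_{u_N}(j)+\xi$ at time $j$ and apply the input
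$$u_N(t)+K_{u_N}(t)\Phi^K_{u_N}(t,j)\eta,\qquad j\le t<j+1.$$
This input has values in $U_\delta$. Let $F_j^N(\xi,\eta)$ be the resulting deviation from $x_{u_N}$ at time $j+1$. Variation of constants gives
$$\partial_\xi F_j^N(0)=\Phi_{u_N}(j+1,j),\qquad\partial_\xi F_j^N(0)+\partial_\eta F_j^N(0)=\Phi^K_{u_N}(j+1,j).$$
These maps are uniformly bounded in $C^3$ on a fixed ball. Along a subsequence, they converge in $C^2$ to maps $F_j$, for every $j\in\mathbb Z$. The limits have uniformly Lipschitz second derivatives.

An orbit of $(F_j)$ is the limit of the orbits of $(F_j^N)$ with the same $\eta_j$. Since $\xi_0=0$, each of the latter samples the difference between $x_{u_N}$ and the steady state of an input in $U_\delta$. Theorem 1 and Definition 2 thus give (c) and (d), with $p=1$.

The limit products $A(j,i)$ grow at most subexponentially, satisfy (9), and have exponentially decaying $(k+1)$th exterior powers. If $k<n$, the ratio
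$$\frac{\sigma_{k+1}}{\sigma_k}=\frac{\|\wedge^{k+1}A(j,i)\|\,\|\wedge^{k-1}A(j,i)\|}{\|\wedge^kA(j,i)\|^2}$$
therefore decays exponentially, and we pass to the coordinates of the domination criterion.

For $j-i$ large, $\|\wedge^kA(j,i)\|=|\det P(j,i)|$. So (9) gives $|\det P(j,i)|\ge c$, and short products satisfy this bound too. Consequently
$$\|P(j,i)^{-1}\|\le\|P(j,i)\|^{k-1}/c$$
grows at most subexponentially. The products of the matrices $A_j+B_j$ decay exponentially.

Now replace the sequence by compositions of $p$ consecutive maps, collect their $p$ inputs in one vector $\eta$, and shrink the ball. Properties (c) and (d) persist. For large $p$ we obtain (a). The linear feedback $\eta=\xi$, applied over the $p$ steps, gives bounded $K_j$ with
$$\|A_j+B_jK_j\|\max\{1,\|P_j^{-1}\|\}\le1/4.$$
The matrix $Q_j=P_j^{-1}\pi(A_j+B_jK_j)\iota$ then has norm at most $1/4$, and $\pi B_jK_j\iota=-P_j(I-Q_j)$. So (b) holds with $R_j=-K_j\iota(I-Q_j)^{-1}$. ∎

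### B. Volume is lost only at second order

Write vectors of $\mathbb R^n$ as $(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$. Set $L=1+2\|B_0R_0P_0^{-1}\|$ and consider the cone $\mathcal C=\{(a,b):a\ne0,\ \|b\|\le L\|a\|\}$.

**Lemma 2 (Perturbed determinants).** There is $e_0>0$ such that, if $\|E_j\|\le e_0$ for all $j$, the matrices $M_j=A_j+E_j$ map $\mathcal C$ into itself. Moreover, if $\|\Gamma_1\|\le L$, the quantity
$$J=\Big|\det\Big(\pi M_{T-1}\cdots M_1\begin{bmatrix}I\\ \Gamma_1\end{bmatrix}\Big)\Big|$$
satisfies
$$\log J=\log|\det P(T,1)|+\sum_{j=1}^{T-1}\operatorname{tr}(P_j^{-1}\pi E_j\iota)+O\Big(1+\sum_{j=1}^{T-1}\|E_j\|^2\Big).\tag{10}$$

*Proof:* Let $(a',b')=M_j(a,b)$ with $(a,b)\in\mathcal C$. For small $e_0$, we have $\|a'\|\ge\|a\|/(2\|P_j^{-1}\|)$. Property (a) then gives
$$\frac{\|b'\|}{\|a'\|}\le\frac12\frac{\|b\|}{\|a\|}+C\|E_j\|\le L.$$
The successive images of the graph of $\Gamma_1$ are thus graphs of matrices $\Gamma_j$, with $\|\Gamma_{j+1}\|\le\frac12\|\Gamma_j\|+C\|E_j\|$. This implies $\sum\|\Gamma_j\|^2\le C(1+\sum\|E_j\|^2)$.

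The quantity $J$ is the product of the numbers $|\det(P_j+\pi E_j\iota+E_j^{ab}\Gamma_j)|$, where $E_j^{ab}$ is the upper right block of $E_j$. Apply $\log|\det(I+X)|=\operatorname{tr}X+O(\|X\|^2)$ to each factor. The error at step $j$ is $O(\|E_j\|^2+\|\Gamma_j\|^2)$, and (10) follows. ∎

Let $\ell_j$ be the linear part at the origin of the function $\zeta\mapsto\operatorname{tr}\big(P_j^{-1}\pi(\partial_\xi F_j(\zeta)-A_j)\iota\big)$. The forms $\ell_j$ are uniformly bounded, and the remainder is $O(\|\zeta\|^2)$. They give the first-order change of volume along an orbit. The next lemma says that this change cannot be very negative, because a mirror orbit would then violate Theorem 1.

**Lemma 3 (Reflection).** There is $\rho>0$ such that every orbit with $\max_j\|\zeta_j\|\le\rho$ satisfies
$$\sum_{j=1}^{T-1}\ell_j(\zeta_j)\ge-C\Big(1+\sum_{j=1}^{T-1}\|\zeta_j\|^2\Big).\tag{11}$$

*Proof:* Let $\zeta^*$ be any orbit in a sufficiently small ball. Apply (10) with $E_j=\partial_\xi F_j(\zeta_j^*)-A_j$ and $\Gamma_1=0$. Property (c) bounds $J$ from above, and (a) bounds $|\det P(T,1)|$ from below. Hence
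$$\sum_{j=1}^{T-1}\ell_j(\zeta^*_j)\le C\Big(1+\sum_{j=1}^{T-1}\|\zeta^*_j\|^2\Big).\tag{12}$$

Given $\zeta$, define its mirror orbit by $\xi_0^*=0$ and
$$\eta_j^*=-\eta_j+K_jd_j,\qquad d_j\triangleq\xi_j^*+\xi_j.$$
Then $\|\zeta_j^*+\zeta_j\|\le C\|d_j\|$. Adding the Taylor expansions of $F_j(\zeta_j^*)$ and $F_j(\zeta_j)$, and using (b), gives
$$\|d_{j+1}\|\le\tfrac14\|d_j\|+C'\|d_j\|^2+C'\|\zeta_j\|^2,\qquad d_0=0.$$
For small $\rho$, induction shows that $\|d_j\|\le2C'\rho^2$ and $\|d_{j+1}\|\le\frac12\|d_j\|+C'\|\zeta_j\|^2$. The mirror orbit is therefore well defined, stays in the ball of radius $2\rho$, and satisfies
$$\sum_{j<T}\|\zeta_j^*+\zeta_j\|\le C\sum_{j<T}\|\zeta_j\|^2,\qquad\sum_{j<T}\|\zeta_j^*\|^2\le C\sum_{j<T}\|\zeta_j\|^2.$$
Since $\ell_j(\zeta_j)=\ell_j(\zeta_j+\zeta_j^*)-\ell_j(\zeta_j^*)$, inequality (11) follows from (12). The term $\|\zeta_0\|^2$ is absorbed in the constant. ∎

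We now create a $k$-dimensional disk of orbits and, when $\varepsilon>0$, inflate it with a weak feedback. For $s>0$, $\varepsilon\ge0$ and $z\in\mathbb R^k$ with $\|z\|\le s$, set
$$\eta_0=R_0z,\qquad\eta_j=\varepsilon R_j\pi\xi_j\ \ (j\ge1),\qquad D_j\triangleq\max_{\|z\|\le s}\|\xi_j(z)\|.\tag{13}$$

**Lemma 4 (Volume inequality).** There are $\rho_1,c_2,C_2>0$ such that, if $s,\varepsilon\le\rho_1$ and $D_j\le\rho_1$ for $1\le j<T$, then
$$D_T\ge c_2\,s\,\exp\Big(\frac{\varepsilon T}2-C_2\sum_{j=1}^{T-1}D_j^2\Big).\tag{14}$$

*Proof:* For $j\ge1$, the map $\xi\mapsto F_j(\xi,\varepsilon R_j\pi\xi)$ has Jacobian $A_j+E_j$, where, with $\zeta=(\xi,\varepsilon R_j\pi\xi)$,
$$E_j=\partial_\xi F_j(\zeta)-A_j+\varepsilon\,\partial_\eta F_j(\zeta)R_j\pi.$$
Thus $\|E_j\|\le C(\|\xi\|+\varepsilon)\le e_0$ when $\rho_1$ is small. Since $\pi B_jR_j=P_j$,
$$\operatorname{tr}(P_j^{-1}\pi E_j\iota)=\ell_j(\zeta)+k\varepsilon+O(\|\xi\|^2+\varepsilon^2).$$

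The derivative of $z\mapsto\xi_1(z)$ is $B_0R_0+O(s)$. Its first $k$ rows equal $P_0+O(s)$, and its image is a graph of slope at most $L$. By (10), (11) and (a), the Jacobian determinant of $z\mapsto\pi\xi_T(z)$ has modulus at least
$$c\exp\Big(k\varepsilon T-C\varepsilon^2T-C\sum_{j=1}^{T-1}D_j^2\Big)\ge c\exp\Big(\frac{k\varepsilon T}2-C\sum_{j=1}^{T-1}D_j^2\Big).$$

This map is injective. Indeed, for $z\ne z'$, the vector $\xi_1(z)-\xi_1(z')=(B_0R_0+O(s))(z-z')$ belongs to $\mathcal C$. Each later difference is obtained from the previous one by applying an average of Jacobians $A_j+E_j$ over a segment in the ball of radius $\rho_1$. By Lemma 2, all these differences belong to $\mathcal C$, so their projections are nonzero.

The image of the map lies in a ball of radius $D_T$ in $\mathbb R^k$. Integrating the Jacobian determinant over $\|z\|\le s$ and taking $k$th roots gives (14). ∎

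### C. The dichotomy theorem

**Theorem 2 (Stabilizable and δISS ⇒ exponential or critical).** Consider the $C^3$ system (3) under Assumptions 1 and 2. Exactly one of the following holds.

1. *Exponential case.* For some $\delta>0$, the system has semi-global exponential input-to-state FM for inputs in $U_\delta$. In particular, $\mu(r,t)\le Cre^{-\lambda t}$ for $r\le\delta$.

2. *Critical case.* There is $c>0$ such that
$$\mu(r,0)\ge c\,r^{1/3}\qquad\text{for all sufficiently small }r>0,\tag{15}$$
$$\liminf_{T\to\infty}\frac1{\log T}\int_0^T\mu(r,t)^2\,dt\ge c\qquad\text{for all }r\in(0,\delta_0].\tag{16}$$
Moreover, in every neighborhood of $U$ there are periodic inputs whose steady states have a largest Floquet exponent arbitrarily close to zero.

The first case holds if $\chi_1(U)<0$, and the second if $\chi_1(U)=0$.

*Proof:* The two cases exclude each other. By Propositions 1 and 3, it remains to treat $\chi_1(U)=0$. We use the orbits (13).

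*The gain.* Let $h>0$ be small, and take $s=h^3$ and $\varepsilon=4C_2h^2$. If $D_j\le h$ held for all $j$, then (14) would give $D_T\ge c_2s\,e^{C_2h^2T}\to\infty$, a contradiction. So there is a first $T$ with $D_T>h$.

Every input used before that time satisfies $\|\eta_j\|\le C\max\{s,\varepsilon h\}\le Ch^3$. Property (d) gives $h\le C\mu(Ch^3,0)$, which is (15).

*The memory.* Fix $r$ and take $\varepsilon=0$. By (d) and (5), we can choose $s$ so small that the orbits exist for all $j\ge1$, with
$$D_j\le\rho_1,\qquad D_j\le C\mu(r,(j-1)p).$$
Put $I_T=\sum_{j=1}^{T-1}D_j^2$. By (14),
$$e^{2C_2I_{T+1}}-e^{2C_2I_T}\ge2C_2D_T^2\,e^{2C_2I_T}\ge2C_2c_2^2s^2.$$
Summing gives $\liminf I_T/\log T\ge1/(2C_2)$. Since $\mu(r,\cdot)$ is nonincreasing,
$$I_T\le C\mu(r,0)^2+C\int_0^{pT}\mu(r,t)^2\,dt.$$
This proves (16), with a constant independent of $r$.

*Periodic inputs.* Use the notation of Section IV with $\delta=0$. Since $\chi_k(U)=0$, for each $N$ we can choose $u:\mathbb R\to U$ and a unit vector $v_0$ with $\|v_N\|\ge1/2$. Theorem 1 gives $1/(2C_1)\le\|v_j\|\le C_1$ for $0\le j\le N$. By (8), the first good index and the gaps between good indices are then bounded independently of $N$.

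Fix $\theta\le\theta_0$. As $N\to\infty$, the pigeonhole principle provides good indices $i<l$ with $\|\omega_i-\omega_l\|\le\theta$ and $l-i\to\infty$. Lemma 1 gives inputs in $U_{C\theta}$, of period $(l-i)\tau$, with a Floquet multiplier of modulus at least $(4C_1^2)^{-1/k}$. Their largest Floquet exponents tend to zero. ∎

*Remark 3:* For the cubic filter with $0\in U$, inequality (2) gives $\mu(r,t)\le2\min\{r^{1/3},t^{-1/2}\}$. The orders in both (15) and (16) are therefore attained.

### D. Input-output dichotomy

To read the dichotomy on the output, we use the exponential form of incremental input/output-to-state stability [21]. It holds trivially when $y=x$.

**Assumption 3 (Exponential detectability).** For every compact $\mathcal X_0$ there are $C,\lambda>0$ such that, for initial states in $\mathcal X_0$ and inputs in $U_{\delta_0}$,
$$\|\Delta x(t)\|\le Ce^{-\lambda t}\|\Delta x(0)\|+C\operatorname*{ess\,sup}_{s\in[0,t]}e^{-\lambda(t-s)}\big(\|\Delta u(s)\|+\|\Delta y(s)\|\big).\tag{17}$$

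**Theorem 3 (Stabilizable, detectable and δIOS ⇒ exponential or critical).** Let (3) be semi-globally δIOS for inputs in $U_{\delta_0}$, and let Assumption 3 hold. Then Assumption 1 holds. If Assumption 2 holds as well, exactly one of the following is true.

1. The system has semi-global exponential FM, for both its state and its output, for inputs in some $U_\delta$, $\delta>0$.

2. For every $\delta\in(0,\delta_0]$, every δIOS pair $(\beta,\gamma)$ that is valid for inputs in $U_\delta$, on a set containing their steady states, satisfies, for all $r>0$,
$$\liminf_{h\to0^+}\frac{\gamma(h)}{h^{1/3}}>0,\qquad\liminf_{T\to\infty}\frac1{\log T}\int_0^T\beta(r,t)^2\,dt>0.$$
If (4) holds there with a memory kernel $w$, then also
$$\liminf_{T\to\infty}\frac1{\log T}\int_0^T\gamma\big(rw(t)\big)^2\,dt>0.$$

*Proof:* Insert the δIOS inequality in (17), and split the supremum at $t/2$. This gives δISS, with gain $C(r+\gamma(r))$ and transient bound
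$$Cre^{-\lambda t}+Ce^{-\lambda t/2}\beta(r,0)+C\beta(r,t/2).$$
So Assumption 1 holds, and Theorem 2 applies. Its exponential case gives 1, because $g$ is Lipschitz on compact sets. Statement 1 clearly excludes 2.

In the critical case, take $r\le\delta$ and two steady states as in Definition 2. Letting the initial time tend to $-\infty$ gives $\|\Delta y\|\le\gamma(r)$ almost everywhere. For $s\ge0$, we also have $\|\Delta y(s)\|\le b(s)$, where $b(s)=\beta(\mu(r,0),s)$. Under (4) we may take $b(s)=\gamma(rw(s))$ instead. Applying (17) from the remote past yields
$$\mu(r,0)\le C(r+\gamma(r)),\qquad\mu(r,t)\le C(r+\gamma(r))e^{-\lambda t/2}+Cb(t/2).$$
Statement 2 now follows from (15) and (16), since $r$ and $\mu(r,0)$ can be made arbitrarily small. ∎

*Remark 4:* Under these hypotheses, a conservative estimate can certify exponential FM. It suffices to have $\gamma(r)=O(r^a)$ at zero with $a>1/3$, or $\beta(r,\cdot)\in L^2$ for one $r>0$. It also suffices to have $\gamma(r)=O(r^a)$ and $w(t)=O(t^{-b})$ with $ab>1/2$.

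*Remark 5:* The threshold $ab=1/2$ is sharp. For the cubic filter with bounded inputs, take $0<a<1/3$, $b=(1-3a)/(2a)$ and $w(t)=(1+t)^{-b}$. Let $m>0$ be the weighted supremum in (4). On the last $\min\{t,m^{-2a}\}$ time units, $|\Delta u|\le Cm^{1-2ab}=Cm^{3a}$. Applying (2) on that interval gives FM with $\gamma(r)=Cr^a$, and $ab\to1/2$ as $a\to0$.

## VI. FM of a conductance-based membrane

Ion channels are among the memristive systems that motivate [1]. A membrane of Hodgkin–Huxley type [22] places them in parallel with a capacitor:
$$C_m\dot V=-\sum_iG_i(z)(V-E_i)+I,\qquad\tau_l(V)\,\dot z_l=z_l^\infty(V)-z_l.\tag{18}$$
The input is the current $I$ and the output is the voltage $V$. The functions $G_i$, $z_l^\infty$ and $\tau_l>0$ are $C^3$, and $C_m>0$. The gating dynamics contract when the voltage is imposed, a property exploited for identification in [23]. It makes Assumptions 2 and 3 automatic.

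**Proposition 5 (Dichotomy for conductance-based models).** Suppose that (18) has an equilibrium for some current in $U$, and is semi-globally δIOS from $I$ to $V$ for currents in $U_{\delta_0}$. Then the dichotomy of Theorem 3 holds.

*Proof:* For initial states in a compact set, comparison with the equilibrium bounds $V$ uniformly. Each $z_l$ relaxes toward the bounded signal $z_l^\infty(V)$, so it is uniformly bounded too. Hence
$$\tfrac d{dt}|\Delta z_l|\le-2\lambda|\Delta z_l|+C|\Delta V|$$
for some $\lambda>0$, which gives (17).

Along a steady state, a bounded linear feedback on the current reduces the linearized voltage equation to $\dot\xi_V=-\xi_V$. The other equations read $\dot\xi_l=-\xi_l/\tau_l(V)+c_l(t)\xi_V$, with $c_l$ bounded. This cascade is uniformly exponentially stable, so Assumption 2 holds. ∎

However many gating variables such a membrane has, it cannot lose exponential forgetting while remaining δIOS unless its incremental gain becomes at least a cube root near zero.

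## VII. Conclusion & perspectives

For $C^3$ models that are δISS near their input set and have uniformly stabilizable linearizations, a gap separates exponential memory from every other kind. A model that is not exponentially stable along its steady states is at least as sensitive as the cubic filter and, in the mean-square sense (16), forgets at least as slowly.

Two questions are not settled here. First, (16) implies $\limsup_{t\to\infty}\sqrt t\,\mu(r,t)>0$, but we have not proved the pointwise bound $\mu(r,t)\ge c\min\{r^{1/3},t^{-1/2}\}$. Second, the gain bound fails without stabilizability, but we do not know whether a smooth non-stabilizable model can forget its initial condition faster than every power of $t$ without doing so exponentially.

## Appendix

### A. Two settings where the dichotomy fails

**Counterexample 1 ($C^2$ dynamics).** With $U=[-1,1]$, the $C^2$ system $\dot x=-|x|^{3/2}x+u$ satisfies Assumptions 1 and 2, but neither case of Theorem 2 holds.

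*Proof:* We have $\frac d{dt}|\Delta x|\le-2^{-3/2}|\Delta x|^{5/2}+|\Delta u|$. The argument leading to (2) gives δISS and
$$\mu(r,t)\le C\min\{r^{2/5},t^{-2/3}\}.$$
So (15) and (16) both fail. The system is fully actuated, hence stabilizable. Its linearization at the origin is neutral, which excludes exponential FM. ∎

**Counterexample 2 (No stabilizability).** With $U=\{0\}$, the polynomial system $\dot x=-x^3+u^2$ satisfies Assumption 1, but neither case of Theorem 2 holds.

*Proof:* Inequality (2), applied with the input $u^2$, gives δISS for bounded inputs. For $|u|\le r$, the steady state lies in $[0,r^{2/3}]$, and $u\equiv r$ attains the upper value. Hence $\mu(r,0)=r^{2/3}$, which is neither $O(r)$ nor bounded below by $cr^{1/3}$. Assumption 2 fails because $A_u=B_u=0$ for $u\equiv0$. ∎
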